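# Principal Loops of the Normal Distribution

Claude

*Autonomous unpublished manuscript*

A principal loop is a simple closed curve each of whose points is the mean of the part of a distribution lying nearest to it. Let $\rho\ge1$ be the ratio of the eigenvalues of a bivariate normal distribution. We prove that a convex principal loop exists when $\rho\le 3/2$, and that for all sufficiently large $\rho$ the number of nonconvex principal loops is at least proportional to $\rho$. For $\rho>1$, a convex principal loop that is symmetric about both principal axes must be longest along the axis of *smaller* variance. No loop of this kind exists when $\rho\ge9/4$, a range that includes the numerical example of Tarpey (1999). In any dimension, a nonsingular normal distribution has a closed convex self-consistent hypersurface of a leading principal component subspace, and this subspace is the whole space when the eigenvalues are close enough. Existence of loops for intermediate $\rho$ remains open.

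**Key Words:** Convexity; Domain of attraction; Principal components; Principal curves; Principal surfaces; Self-consistency.

## 1. INTRODUCTION

Let $\mathbf Y$ be the point of a closed set $S$ nearest to a random vector $\mathbf X$. Following Hastie and Stuetzle (1989), abbreviated HS, we call $S$ self-consistent for $\mathbf X$ if

$$\mathcal E[\mathbf X\mid \mathbf Y]=\mathbf Y\quad\text{a.s.}\tag{1.1}$$

A *loop* is a simple closed plane curve of class $C^{1,1}$, and a *principal loop* is a self-consistent loop. HS ask for $C^\infty$ curves; the loops constructed here are shown to be $C^2$.

Few principal curves are known, and this has motivated alternative definitions with a length constraint (Kégl, Krzyżak, Linder, and Zeger 2000). The resulting curves are not self-consistent when the constraint is active (Delattre and Fischer 2020). Duchamp and Stuetzle (1993, 1996) derived a differential equation for principal curves and solved it for certain uniform distributions. Beinert, Bërdëllima, Gräf, and Steidl (2021) extended the equation to higher dimensions.

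The spherical bivariate normal has a self-consistent circle (see Tarpey and Flury 1996). Duchamp and Stuetzle (1993, p. 149) raised the question of nonlinear principal curves for nonspherical elliptical distributions. Tarpey (1999) ran the self-consistency algorithm for $N_2(\mathbf 0,\operatorname{diag}(1.5^2,1))$, starting from an ellipse and from a circle, and reported apparent convergence to a principal loop. We know of no published proof that any nonspherical normal distribution has one. The difficulty is that the density is positive at the ambiguity points of the loop, whose location depends on the whole unknown curve.

We call a loop *symmetric* if it is invariant under reflection in both principal component axes.

**Theorem 1.** *Let $\mathbf X$ be bivariate normal with eigenvalues $\lambda_1\ge\lambda_2>0$, and put $\rho=\lambda_1/\lambda_2$.*

*(a) If $\rho\le3/2$, there is a symmetric convex principal loop.*

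*(b) If $\rho>1$, every symmetric convex principal loop is $C^2$, and its distance from the mean increases strictly from the first principal component axis to the second.*

*(c) If $\rho\ge9/4$, there is no symmetric convex principal loop.*

*(d) There are constants $c_0>0$ and $\rho_0$ such that, for every $\rho\ge\rho_0$, there are at least $c_0\rho$ distinct symmetric nonconvex principal loops of class $C^2$.*

Tarpey's example has $\rho=9/4$, and the algorithm preserves the symmetry of his initial curves. By (c), those iterations cannot converge to a convex principal loop.

Section 2 studies self-consistency along one normal line. Section 3 proves (a) and its version in higher dimensions. Parts (b), (c), and (d) are proved in Sections 4, 5, and 6, and Section 7 describes what remains open. Throughout, $\mathbf X$ is normal with mean zero and a nonsingular diagonal covariance matrix $\Psi$.

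## 2. SELF-CONSISTENCY ALONG A NORMAL LINE

Parameterize a loop by arc length as $\gamma(\ell)$, with outward unit normal $\mathbf n$ and curvature $\kappa$, signed to be nonnegative on convex loops. Let $c$ and $c_+\le\infty$ be the radii of the largest discs tangent at $\gamma$ that lie inside and outside the loop. Up to endpoints, the domain of attraction of $\gamma$ is $\{\gamma+t\mathbf n:-c<t<c_+\}$. The map $(\ell,t)\mapsto\gamma+t\mathbf n$ has Jacobian $1+\kappa t$. For a density $f$, Equation (1.1) is therefore equivalent to the condition of Duchamp and Stuetzle,

$$\int_{-c}^{c_+}t(1+\kappa t)f(\gamma+t\mathbf n)\,dt=0\quad\text{for almost every }\ell .\tag{2.1}$$

For $A>0$, or for $A=0$ and $B>0$, define

$$m_k=\int_0^\infty t^ke^{-At^2/2-Bt}dt,\qquad r_k=m_k/m_{k-1},\qquad \mu=r_1,\qquad\nu=r_2 .$$

The $r_k$ increase strictly with $k$. Integration by parts and differentiation give

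$$r_k(B+Ar_{k+1})=k,\quad \partial_Br_k=-r_k(r_{k+1}-r_k),\quad \partial_Ar_k=-\tfrac12r_kr_{k+1}(r_{k+2}-r_k).\tag{2.2}$$

Suppose $c_+=\infty$ and $\kappa>0$. Put $\mathbf z=\gamma-c\mathbf n$, $A=\mathbf n\cdot\Psi^{-1}\mathbf n$, $B=\mathbf z\cdot\Psi^{-1}\mathbf n$, and $w=1/\kappa-c\ge0$. Given $\mathbf Y=\gamma$, the distance of $\mathbf X$ from $\mathbf z$ has density proportional to $(t+w)e^{-At^2/2-Bt}$ on $t>0$. Its mean is $\Phi=\mu(\nu+w)/(\mu+w)$. Thus (2.1) says that $c=\Phi$, or equivalently

$$w=W(A,B,c):=\frac{\mu(\nu-c)}{c-\mu}.\tag{2.3}$$

Let $V=\operatorname{var}(t)$ and $C=\operatorname{cov}(t,t^2)$ under this density, and set

$$D=\frac{\Phi-\mu}{\mu+w},\qquad \omega=\frac w\Phi,\qquad j=\omega D,\qquad \chi=\frac{AC}{\Phi}.$$

Differentiating $\Phi$, and evaluating the mean of $(t-\Phi)t(At+B)$ by parts, we obtain

$$d\Phi=-\tfrac12C\,dA-V\,dB-D\,dw,\qquad BV/\Phi=1+j-\chi .\tag{2.4}$$

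**Lemma 1.** *For fixed $A$, the ratio $r_{k+1}/r_k$ is nondecreasing in $B\ge0$. Consequently $r_{k+2}-r_{k+1}\le r_{k+1}-r_k$ for $B\ge0$.*

**Proof:** The case $A=0$ is immediate. Otherwise $r_{k+1}/r_k-1$ is the squared coefficient of variation of the density proportional to $t^{k-1}e^{-At^2/2-Bt}$, and it depends only on $B/\sqrt A$. Rescale two such densities to have the same mean. The mean decreases in both $A$ and $B$, so the density with larger $B/\sqrt A$ has smaller $A$. Its ratio to the other is log-convex and crosses 1 twice, so it has the larger second moment. The last assertion follows by differentiating $\log(r_{k+1}/r_k)$ using (2.2). □

**Lemma 2.** *Let $A>0$, $B\ge0$, and $0\le w<\infty$. Then $AV\le .491$. If also $0\le\zeta\le1$ and $b(4\omega+3-3\zeta)\ge5$, then*

$$F:=2AV(1+b\omega)+2(1-D)-(4+2\zeta)j+(b-3)\chi>0 .$$

**Proof:** By scaling, take $A=1$. Put

$$\alpha=\frac{\mu}{\mu+w},\quad u=1-\alpha,\quad\theta=\frac\nu\mu-1,\quad\varepsilon=1-\theta,\quad x=\alpha\theta,\quad V_0=\theta\mu^2,\quad\tau=\frac{\varepsilon}{V_0}.$$

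By (2.2), $\varepsilon=r_2(r_3-r_2)>0$. Lemma 1 gives $\theta\ge\pi/2-1$, so $\varepsilon<.4293$. It also gives $r_3-r_2\le r_2-r_1$ and, through (2.2), $3/r_3-2/r_2\le2/r_2-1/r_1$. Hence

$$1<\frac{(1+\theta)^2}{3-\theta}\le\tau\le1+\theta .\tag{2.5}$$

The density is a mixture of the cases $w=\infty$ and $w=0$, with weights $u$ and $\alpha$. Using this and (2.4),

$$D=\alpha x,\qquad j=\frac{ux}{1+x},\qquad\omega\le\frac u\alpha,\qquad V=u(1+x)V_0+\alpha\varepsilon,$$

$$\chi=u\{\varepsilon+(1+\theta)V_0\}+(\alpha+j)\chi_1,\qquad\chi_1=1+\varepsilon-\frac{\theta\tau}{1+\theta}.$$

In particular $V\le\varepsilon(1+\theta/4)\le.491$. Also $V\ge\varepsilon/2$ and $\chi\ge2\varepsilon$.

Since $b\ge 5/(4\omega+3)+15\zeta/(4\omega+3)^2$, we have

$$F\ge2(1-D)-6j+G-gH,\tag{2.6}$$

where

$$g=\frac{3+9\omega}{3+4\omega}\le\frac{3+6u}{3+u},\qquad H=\tfrac43\chi-2V,\qquad G=\min\Big\{2j,\frac{15(\chi+2\omega V)}{(4\omega+3)^2}\Big\}.$$

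The bounds $2j\ge\varepsilon\alpha u$, $\chi+2\omega V\ge\varepsilon(4\omega+3)/4$, and $4\omega+3\le4/\alpha$ show that $G\ge\frac{15}{16}\varepsilon\alpha u$.

Next write $H=\alpha H_1+uh$, with

$$H_1=\tfrac43\chi_1-2\varepsilon,\qquad h=\tfrac43\varepsilon+\tfrac23(2\theta-1)V_0+\frac{4\chi_1x}{3(1+x)}-2xV_0 .$$

Regard this as a function of $\tau\ge1$ with $\alpha,\theta$ fixed. Then $\partial H/\partial\tau\le-4x/\{3(1+x)\}+2\varepsilon ux<0$, so we may replace $\tau$ by $(1+\theta)^2/(3-\theta)$. This gives

$$\chi_1=\frac{6\varepsilon}{3-\theta},\qquad V_0=\frac{\varepsilon(3-\theta)}{(1+\theta)^2},\qquad H_1=2\varepsilon-\frac{4\varepsilon^2}{2+\varepsilon}\le2\varepsilon-1.64\varepsilon^2 .$$

Apply $a_1^2x/(1+x)-a_2^2x\le(a_1-a_2)^2$ to the last two terms of $h$. After simplification,

$$h\le\tfrac43H_1-\frac{8\varepsilon^3}{3(4-\varepsilon^2)}\le\tfrac43H_1-\tfrac23\varepsilon^3 .$$

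As $(3+6u)/(3+u)\ge1+u$, it follows that $gH\le(1+2u)H_1-\frac23u(1+u)\varepsilon^3$. Substitute these bounds in (2.6), together with $\varepsilon^3\ge\varepsilon^2-\varepsilon/4$ and $x/(1+x)\le(1+9x)/16$. The result is

$$F\ge\tfrac18u(2+11u)-u(3.86+2.48u)\varepsilon+(1.64+3.94u+.66u^2)\varepsilon^2 .$$

This is positive for $u=0$. For $0<u\le1$ its discriminant is negative, because

$$(2+11u)(1.64+3.94u+.66u^2)-2u(3.86+2.48u)^2\ge3.28-3.88u+1.32u^2>0 .\qquad\square$$

## 3. CONVEX SELF-CONSISTENT SURFACES

The next result is an analogue, for closed surfaces, of the principal subspace theorem of Tarpey, Li, and Flury (1995). Its case $p=2$ gives Theorem 1(a).

**Proposition 1.** *Let $\Psi=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. For some $q\ge1$, the span of the first $q$ principal component axes (with ties suitably ordered) contains a compact convex body whose boundary in that subspace is $C^{1,1}$, symmetric in each coordinate, and self-consistent for $\mathbf X$. Moreover,*

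*(i) $q\ge2$ if $\lambda_1\le\frac32\lambda_2$;*

*(ii) $q\ge k$ if $\lambda_k/\lambda_1>(4k-3)/(4k-2)$.*

When $q=1$ the boundary is the pair of principal points of Flury (1990).

We shall maximize the variance of a convex Lipschitz function. Alon, Boppana, and Spencer (1998) observed that Lipschitz functions of maximal variance on a graph are signed distances, and balance along the rays of an extremal Lipschitz function is familiar from mass transport (see Klartag 2017). The task here is to show that the convexity constraint is inactive and that the surface closes up.

We use a theorem of Chambolle, Goldman, and Novaga (2013); see also Goldman (2011). Let $\mathbf Z$ be standard normal, let $g$ be convex and square integrable, and let $\Gamma$ be convex with quadratic growth from above and below. Then the minimizer of $\mathcal E[\Gamma(\nabla u(\mathbf Z))+\frac12\{u(\mathbf Z)-g(\mathbf Z)\}^2]$ is convex.

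**Proof:** Let $\Pi$ be the projection onto the 1-Lipschitz functions in $L^2$ of the law of $\mathbf X$. Then $\Pi$ preserves convexity. Indeed, after standardizing $\mathbf X$, the constraint says that $\nabla u$ lies in an ellipsoid. Take $\Gamma$ to be $n$ times the squared distance to this ellipsoid. The minimizers $u_n$ are convex and satisfy $\|u_n-g\|\le\|\Pi g-g\|$. Any weak limit is convex and satisfies the constraint, so it equals $\Pi g$.

Let $\mathcal C$ be the class of convex 1-Lipschitz functions that are even in each coordinate. By the Arzelà–Ascoli theorem, some $d\in\mathcal C$ with mean zero attains $M=\max_{\mathcal C}\operatorname{var}u(\mathbf X)>0$. The function $\Pi(2d)$ belongs to $\mathcal C$ and has mean zero. Hence $\|2d-\Pi(2d)\|\ge\|d\|$, which forces $\Pi(2d)=d$. That is,

$$\mathcal E[d(\mathbf X)\{u(\mathbf X)-d(\mathbf X)\}]\le0\quad\text{for every 1-Lipschitz }u.\tag{3.1}$$

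Let $Q=\{d\le0\}$ and $S=\partial Q=\{d=0\}$. The signed distance to $S$ has the sign of $d$ and at least its absolute value, so by (3.1) it equals $d$. Now take a smooth compactly supported vector field $\mathbf v$, and apply (3.1) to the signed distance from $(I+t\mathbf v)S$ for small $t$ of either sign. Nearest points are unique almost everywhere, and the difference quotients are bounded. Differentiating at $t=0$ gives $\mathcal E[(\mathbf X-\mathbf Y)\cdot\mathbf v(\mathbf Y)]=0$, which is (1.1).

By symmetry and convexity, $Q$ is the product of a compact body $Q_0$ in $q\ge1$ of the coordinates with the space of the others. The other coordinates are independent of these and centered, so $\partial Q_0$ is self-consistent too.

Suppose $d$ involves $x_i$ but not $x_k$, with $\lambda_k>\lambda_i$. Replacing $x_i$ by $x_k(\lambda_i/\lambda_k)^{1/2}$ gives another maximizer, whose gradient has norm less than 1 on a set of positive measure. This is impossible, since every centered maximizer is a signed distance. Thus $Q_0$ lies in a leading subspace.

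For regularity, let $q\ge2$ and work in $\Re^q$. Let $E$ be the relatively open set of points of $\partial Q_0$ touched by no inscribed ball of radius $\epsilon$, and let $|E|$ be its surface area. Projection onto a convex set is 1-Lipschitz. Hence the part of $\{d=t\}$ projecting into $E$ has area at least $|E|$ for $t>0$. Projecting onto $\{d\le t\}$ instead shows that its area is at most $|E|$ for $t<0$, and it is empty for $t\le-\epsilon$. The ratio $(\mathbf X-\mathbf Y)\cdot\mathbf Y/d(\mathbf X)$ lies between positive constants. The coarea formula, applied to $\mathcal E[(\mathbf X-\mathbf Y)\cdot\mathbf Y;\mathbf Y\in E]=0$, therefore gives $|E|\le O(\epsilon^2)|E|$. So $E$ is empty for small $\epsilon$. A convex body with uniform inscribed balls has a $C^{1,1}$ boundary.

For (i), note that $q=1$ would give $M=\lambda_1(1-2/\pi)$. Put $m=(\lambda_1+\lambda_2)/2$ and $\beta=(\lambda_1-\lambda_2)/(2m)\le1/5$. Polar coordinates and $\sqrt{1+x}\le1+x/2-x^2/8+x^3/16$ give

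$$\operatorname{var}\sqrt{X_1^2+X_2^2}\ \ge\ m\Big\{2-\frac\pi2\Big(1-\frac{\beta^2}{16}\Big)^2\Big\}>m(1+\beta)\Big(1-\frac2\pi\Big).$$

For the last inequality, the difference divided by $m$ decreases on $[0,1/5]$ and exceeds $.0009$ at $1/5$. Hence $q\ne1$.

For (ii), suppose $q<p$. For large $L$ the function $\{(d+L)^2+x_{q+1}^2\}^{1/2}$ is in $\mathcal C$, with variance

$$M+\lambda_{q+1}(\lambda_{q+1}-2M)/(2L^2)+O(L^{-3}).$$

So $\lambda_{q+1}\le2M$. Write $d(\mathbf X)=\tilde d(\mathbf Z)$ with $\mathbf Z\sim N_q(\mathbf 0,I)$, so that $\|\nabla\tilde d\|^2\le\lambda_1$. Let $\mathbf{GZ}$ be the gradient of the quadratic Hermite component of $\tilde d$, and put $N=\mathcal E\|\mathbf{GZ}\|^2$. Only even components occur, so $4M\le\lambda_1+N$. Furthermore,

$$N=\mathcal E[\nabla\tilde d\cdot\mathbf{GZ}]\le\sqrt{\lambda_1}\,\mathcal E\|\mathbf{GZ}\|\le\sqrt{\lambda_1N/q}\;\mathcal E\|\mathbf Z\|,$$

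because $\mathcal E\|\mathbf{GZ}\|$ is concave and symmetric in the eigenvalues of $\mathbf G^2$. Watson's (1959) inequality for the gamma function, $\Gamma(x+1)/\Gamma(x+\frac12)\ge(x+\frac14)^{1/2}$, gives $(\mathcal E\|\mathbf Z\|)^2\le2q^2/(2q+1)$. Therefore $\lambda_{q+1}\le\lambda_1(4q+1)/(4q+2)$, and (ii) follows. □

## 4. THE SHAPE OF A CONVEX PRINCIPAL LOOP

In this section and the next, $\Psi=\operatorname{diag}(1,1/\rho)$ with $\rho>1$. We show that every ambiguity point of a symmetric convex principal loop lies on the $x_2$-axis.

**Proposition 2.** *A symmetric convex principal loop is $C^2$. Follow its open first-quadrant arc upward, and write $\mathbf n=(\sqrt{1-s^2},s)$. The domain of attraction of each point is a ray starting at a point $(0,y)$, where $y$ increases strictly from 0. If $R$ is the distance from $(0,y)$ to $\gamma$, then $\kappa R<1$.*

The derivative of $\|\gamma\|^2/2$ along the arc is $y\sqrt{1-s^2}$, so Theorem 1(b) follows.

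**Proof:** *Step 1: smoothness.* The integral

$$J(\ell,a)=\int_{-a}^\infty t(1+t/a)f(\gamma+t\mathbf n)\,dt$$

decreases strictly in $a$ from $+\infty$ to a negative limit, since $\gamma\cdot\Psi^{-1}\mathbf n>0$. Let $a(\ell)$ be its zero, which is continuous in $\ell$. Comparing with (2.1) and using $\kappa c\le1$ gives $c\le a\le1/\kappa$ almost everywhere. Equation (2.1) also expresses $\kappa$ as a continuous function of $(\ell,c)$, equal to $1/a$ when $c=a$.

A tangent disc at $\ell_0$ of radius less than $\min\{a(\ell_0),c(\ell_0)\}$ touches the loop only there, and it is more curved than the nearby arc. It can therefore be rolled along that arc. Hence $\liminf_{\ell\to\ell_0}c\ge\min\{a(\ell_0),c(\ell_0)\}$. If $c(\ell_0)>a(\ell_0)$, then $\kappa\to1/a(\ell_0)>1/c(\ell_0)$ off a null set, which is impossible. Thus $c\le a$ everywhere and $c$ is lower semicontinuous. It is always upper semicontinuous, so $c$ and $\kappa$ are continuous.

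We shall use three elementary facts about the maximal inscribed disc at a point.

- By symmetry, its radius to that point does not cross a coordinate axis. If its center is in the open quadrant, so are all its contact points.
- If $\kappa c<1$, it has a second contact point.
- Between two contact points in one quadrant, $\kappa$ exceeds the curvature of the disc somewhere, unless the arc lies on the disc.

*Step 2: no inward normal reaches the $x_1$-axis before the $x_2$-axis.* In this step only, follow the arc from the top toward the right and write $\mathbf n=(s,\sqrt{1-s^2})$. For $s<1$, let the normal line meet the $x_1$-axis at $(y,0)$, at distance $R$ from $\gamma$. Then

$$s'=\kappa\sqrt{1-s^2},\qquad y'=\frac{1-\kappa R}{\sqrt{1-s^2}},\qquad R'=-sy'.\tag{4.1}$$

We must show that $y\le0$.

Where $\kappa R<1$, put $v=\kappa/(1-\kappa R)$, so that $ds/dy=(1-s^2)v$. By (2.1), $R$ is the mean of the density proportional to $(1+vt)e^{-At^2/2-Bt}$ on $t\ge t_0$, where

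$$t_0=R-c\ge0,\qquad A=\rho-(\rho-1)s^2\ge1,\qquad B=ys .$$

If $y\ge0$, its variance $V$ is at most $.491$, by Lemma 2 after a shift of $t$.

Call a point *good* if $\kappa R<1$, $y\ge0$, and either $t_0=0$ or its maximal disc touches a later point of the arc. At a good point the lower right derivative of $t_0$ is nonnegative. This is clear if $t_0=0$. Otherwise $c$ is bounded above by the radius of the tangent circle through the fixed later contact point, with equality at the given point. That radius has derivative $-(1-\kappa c)\cot\phi$, where $2\phi\le\arccos s$ is the angle between the two normals. This derivative is at most $R'$.

The mean increases with $t_0$, decreases with $A$, has derivative $-V$ in $B$, and has a positive continuous derivative $M_v$ in $v$. Since $A'\le0$, the upper right derivative of $v$ at a good point satisfies

$$M_v\,D^+v\le y'\Big\{V\Big(s+y\frac{ds}{dy}\Big)-s\Big\}.\tag{4.2}$$

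First, $\kappa>0$ at the top. Otherwise $v=0$ at the last point where $s=0$. The points just beyond it are good, because the earlier arc is too flat to supply a second contact. There (4.2) gives $D^+v\le O(v)$, so $v$ stays zero, a contradiction.

Call a point a *record* if $y>0$ and $y/s$ is at least as large as at all earlier points. At a record $(y/s)'\ge0$, so $\kappa R<1$ and $y\,ds/dy\le s$. For lines through a fixed center $(z_1,z_2)$ in the open quadrant, $y/s=z_1/s-z_2/\sqrt{1-s^2}$ decreases strictly in $s$. An earlier contact is therefore impossible, and every record is good. By (4.2), $D^+v<0$ there. It follows that $y\,ds/dy<s$ just beyond a record, so those points are records too.

Hence, after one record, all points with $s<1$ are records and $v$ decreases. Then $dy/ds\ge\text{const}/(1-s^2)$, and $y$ is unbounded. This is absurd, so there are no records.

If $y>0$ at some point, the supremum of $y/s$ over the preceding arc is thus approached only at the top. Consequently $\kappa R<1$ at the top, and $y/s<1/v(0)$ nearby. But nearby points are good and $(y/s)\,ds/dy\to1$. By (4.2), $v$ decreases, whence $y/s>1/v(0)$. This contradiction proves Step 2.

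*Step 3: $c=R$.* Return to the notation of the proposition. Equations (4.1) still hold, $c\le R$, and $y\ge0$ by Step 2. At a point of the open arc with $\kappa c=1$, we have $c=a$, and for $t>-c$,

$$-\partial_\ell\partial_t\log f(\gamma+t\mathbf n)=\sqrt{1-s^2}\,\big[\kappa y+(\rho-1)\{(1+\kappa t)s+\kappa(\gamma_2+ts)\}\big]>0 .$$

Thus $\partial_\ell J$ is a positive multiple of the covariance of $t$ with a strictly decreasing function of $t$. It follows that

$$\kappa c=1\quad\text{implies}\quad a'<0.\tag{4.3}$$

Suppose $c<R$ on some interval. We cannot have $\kappa c=1$ throughout it, for then $\kappa$ would increase strictly and the osculating discs would not be inscribed. So some disc centered in the open quadrant has two contact points $\ell_1<\ell_2$. Let $\ell_0\in[\ell_1,\ell_2)$ minimize $c$ on $[\ell_1,\ell_2]$.

If $\kappa c=1$ at $\ell_0$, then (4.3) and $c\le a$ contradict minimality. Otherwise the disc at $\ell_0$ has a second contact in $[\ell_1,\ell_2]$, because radii of maximal discs do not cross. Between these contacts there is a point with $c\le1/\kappa<c(\ell_0)$, again a contradiction. Therefore $c=R$.

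Finally, $\kappa R=1$ would give $R=a$ and $R'=0>a'$, contrary to $R\le a$. So $\kappa R<1$ and $y'>0$. □

## 5. NONEXISTENCE OF SYMMETRIC CONVEX LOOPS

**Proposition 3.** *If $\rho\ge9/4$, there is no symmetric convex principal loop.*

**Proof:** Suppose there is one. By Proposition 2, (2.3), and (4.1),

$$\frac{ds}{dy}=\frac{1-s^2}{w},\qquad\frac{dR}{dy}=-s,\qquad w=W(A,B,R),$$

where $A=1+(\rho-1)s^2$ and $B=\rho ys$.

At the starting point $s=y=0$ we have $0<w<\infty$. Indeed, $w=\infty$ would give $s\equiv0$ by uniqueness of solutions. If $w=0$, then $R=R(0)-o(s^2)$, contrary to $R\le\nu\le R(0)/\sqrt A$.

We can therefore use $s$ as the variable, with primes denoting $d/ds$. Near 0 the function $y$ is odd and analytic. Differentiating $R=\Phi$ by (2.4) gives

$$Dw'=-sy'P,\qquad P=\rho V(2+U)-1+\frac{(\rho-1)C}{y'},\qquad U=\frac{y}{sy'}-1.\tag{5.1}$$

Since $w=(1-s^2)y'$, this is equivalent to

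$$sU'+U=\frac{ys}{w}\Big(\frac PD-2\Big).$$

We claim that $U>\bar U:=3ys/R$ for $0<s<1$. Put $\zeta=1/(1+U)$ and $b=(\rho-1)R/(Ay')$, so that $1+b\omega=\rho/A$. At a point where $U=\bar U$,

$$s\bar U'+\bar U=\frac{ys}{R}(7+2\zeta),\qquad\rho VU=3(1+j-\chi),\qquad b(1-\zeta)=\frac{3(A-1)}A,$$

where the middle identity comes from (2.4). Consequently

$$b(4\omega+3-3\zeta)=5+\frac{4\rho-9}{A}\ge5,\qquad P-2D-(7+2\zeta)j=F.\tag{5.2}$$

By Lemma 2, $s(U-\bar U)'=ysF/(wD)>0$ at any such point. The same calculation at $s=0$, where $\zeta=1$, gives $U-\bar U=Fs^2/(3D)+o(s^2)$. So $U-\bar U$ starts positive and cannot return to zero. Meanwhile $y'<y/s$, so $s$ remains a valid variable. This proves the claim.

As $s\to1$, $y'$ is bounded and $w\to0$, while $V$, $C$, and $D$ have positive limits. In the expression for $P$, write $1/y'=s(1+U)/y$ and then replace $U$ by $\bar U$. This lowers $P$. By (5.2) and Lemma 2 with $\omega=0$, the limit of the lowered expression exceeds that of $2D$. So for some $\epsilon>0$,

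$$w'/w\le-2(1+\epsilon)s/(1-s^2)$$

near $s=1$. Thus $w=O\{(1-s^2)^{1+\epsilon}\}$ and $y'\to0$. But then (5.1) shows that $w'$ has a strictly negative limit, so $y'=w/(1-s^2)$ has a positive limit. This is a contradiction. □

## 6. PRINCIPAL LOOPS FOR LARGE VARIANCE RATIOS

Now take $\Psi=\operatorname{diag}(1,\rho)$, so that the $x_2$-axis has the larger variance. Put $\delta=1/\rho$, $\mu_0=\sqrt{2/\pi}$, and $v_0=1-2/\pi$. The pair of lines $x_1=\pm\mu_0$ is self-consistent. Our loops consist of two convex caps, joined by long sides that oscillate about these lines. Beinert et al. (2021) numerically reflected oscillating solutions to form closed curves for the uniform distribution on a square. Here the outer ambiguity points are unknown, and we locate them by a fixed point argument.

All constants implied by $O(\cdot)$ in this section are absolute.

### 6.1 THE CAP

Let the normal $(\sqrt{1-s^2},s)$ meet the $x_2$-axis at height $y=K/\delta$, at distance $R$ from the curve. Equations (2.3) and (4.1) become

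$$(1-s^2)\frac{dK}{ds}=\delta W,\qquad(1-s^2)\frac{dR}{ds}=-sW,\tag{6.1}$$

where $W=W(A,B,R)$, $A=1-(1-\delta)s^2$, and $B=Ks$.

**Lemma 3.** *There is $a_0>0$ such that, for small $\delta$ and $3.3\le K_1\le3.31$, system (6.1) has a solution on $0\le s\le1$ with $K=K_1$ and $W=0$ at $s=1$, and $0<W<\infty$ for $s<1$. It depends continuously on $K_1$, and*

$$K(0)=K_1+O(\delta),\qquad a:=R(0)-\mu_0\in[a_0,.09].$$

**Proof:** Let a dot denote $-(1-s^2)\,d/ds$, so that $\dot s=-(1-s^2)$, $\dot R=sW$, and $\dot K=-\delta W$. For $B>0$ the functions $\mu,\nu$ extend smoothly across $A=0$, so we may include $\delta=0$. The equilibrium $s=1$, $R=\nu$, $K=K_1$ has eigenvalues 2, 0, and a negative number. Take the branch $s<1$ of its one-dimensional unstable manifold. It depends continuously on $(K_1,\delta)$.

By (2.2) and Lemma 1, for $k=1,2$,

$$\partial_sr_k\le r_k(r_{k+1}-r_k)(2sr_{k+1}-K)<0,$$

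because $sr_{k+1}\le3/K$. The equation

$$\dot\nu-\dot R=-(1-s^2)\,\partial_s\nu-(s+\delta\,\partial_K\nu)W$$

then shows that $R<\nu$ along the branch. The inequality $R>\mu$ persists while $s>0$, since $W\to\infty$ as $R\downarrow\mu$.

Take $\delta=0$, so that $K$ is constant. The first two rows below give $\mu$ and $\nu$ at $K=3.3$, rounded up. They remain upper bounds for larger $s$ and $K$.

| $s$ | .5 | .4 | .3 | .2 | .1 | 0 |
|---|---|---|---|---|---|---|
| $\mu$ | .444 | .489 | .543 | .610 | .693 | .798 |
| $\nu$ | .805 | .866 | .938 | 1.023 | 1.127 | 1.254 |
| $\bar R$ | .805 | .811 | .822 | .838 | .860 | .886 |

The last row bounds $R$, starting from $R<\nu$. Since $W$ increases with $\mu,\nu$ and decreases with $R$, each later entry follows from the preceding entry $\bar R$ by

$$R(s)\le\bar R+\frac{\mu(\nu-\bar R)}{\bar R-\mu}\int_s^{s+.1}\frac{t\,dt}{1-t^2}.$$

Thus $\mu_0\le R(0)\le.886<\mu_0+.09$.

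If $R(0)=\mu_0$, the planar field $(\dot s,\dot R)/W$ would have an orbit approaching its equilibrium $(0,\mu_0)$ within $s>0$. The characteristic polynomial there is $z^2+Kz+1/v_0$, whose roots are nonreal because $K^2<11<4/v_0$. The equilibrium is a focus, so no such orbit exists. Hence $R(0)>\mu_0$ and the system is regular at $s=0$. Continuity and compactness give the result for small $\delta$. □

### 6.2 THE SIDES

Put $L=K(0)/\delta$. Continue the cap downward as the graph $(\varphi(\xi),L-\xi)$, $0\le\xi\le L$, with slope $\eta=\varphi'$ and initial values $\varphi(0)=\mu_0+a$, $\eta(0)=0$. The normal line meets the $x_2$-axis at height $y=L-\xi-\eta\varphi$. In terms of its first coordinate $t$, the density along it is proportional to $e^{-At^2/2-Bt}$, where now

$$A=1+\delta\eta^2,\qquad B=K\eta,\qquad K=\delta y .$$

Let $\mu_T,V_T$ be the mean and variance of this density restricted to $0<t<T$. If that interval is the domain of attraction, (2.1) reads

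$$\varphi''=-\frac{(1+\eta^2)(\varphi-\mu_T)}{V_T+(\varphi-\mu_T)^2}.\tag{6.2}$$

For the moment, prescribe a Lipschitz function $k\ge0$ and solve (6.2) with

$$T=\varphi+\frac1{\min(k,\bar k)},\qquad\bar k(\xi)=\frac{2a}{1+\xi/8},$$

where $1/0=\infty$. Put $u=\varphi-\mu_\infty$ and $r=(\eta^2+u^2)^{1/2}$. Let $\vartheta$ be the continuous polar angle of $(u,-\sqrt{v_0}\,\eta)$, with $\vartheta(0)=0$.

**Lemma 4.** *For large $\rho$, and all $K_1$ and $k$ as above, the solution exists on $[0,L]$. It satisfies $|\eta|\le.105$, $|u|\le.1$, $r>0$, and*

$$\varphi''\le1.97ae^{-\xi/4}+O(e^{-\rho/50}).\tag{6.3}$$

*Also $\varphi\le\varphi(0)$ wherever $\eta=0$. As $\rho\to\infty$, uniformly in $K_1$ and $k$,*

$$\frac{\vartheta(L)}\rho\to\Omega(K_1):=\int_0^{K_1}\Big(\frac1{v_0}-\frac{K^2}4\Big)^{1/2}dK.\tag{6.4}$$

**Proof:** We work on the maximal interval on which $|\eta|\le.105$, $|u|\le.1$, and $r\ge ae^{-4\xi}$, and show that none of these bounds can fail. There $|B|\le.35$, and the moments of the truncated normal satisfy

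$$.68\le\mu_\infty\le.94,\qquad.29\le V_\infty\le.45,\qquad V_\infty\ge.36\ \text{ if }B\le0 .$$

So $.58\le\varphi\le1.04$ and $T\ge\frac12+(1+\xi/8)/(2a)\ge6.05$. Let $g$ be the difference between the right side of (6.2) and its value for $T=\infty$. The Gaussian tail bound gives

$$|g|\le10Te^{-T^2/2+.35T}\le10^{-4}ae^{-4\xi-\xi^2/5}.\tag{6.5}$$

For the second inequality, $T^2/2-.35T-\log(10T)$ exceeds $12.08$ at $6.05$, and beyond that point its first two derivatives exceed $5.53$ and 1.

Put $f_1=(1+\eta^2)/(V_\infty+u^2)$ and $f_2=KV_\infty f_1$. By (2.2),

$$\eta'=-f_1u+g,\qquad u'=\eta-f_2u+\tilde g,\qquad\tilde g=KV_\infty g+O(\delta r).\tag{6.6}$$

Here $2.1\le f_1\le3.5$, $|f_2|\le3.4$, and $|g|,|\tilde g|\le r/1000$. Hence $r'\ge-3.9r$, and the lower bound on $r$ persists. For $\xi\le\rho/25$ we have $K\ge3.25$, so also $f_2\ge3.1$.

Initially $\eta=0$ and $u=a$. While $u>0$, the ratio $z=-\eta/u$ satisfies $z'\ge.99(z+1.4)^2$. Thus $u$ vanishes at some first point $\xi_1<1$. Until then $\eta\le0$, so $f_1\le2.81$, and (6.6) shows that $|\eta|+.92u$ decreases. On this interval $\varphi$ decreases and $\varphi''\le|g|$.

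On $[\xi_1,\rho/25]$ use $E=\eta^2-2\eta u+3u^2$. Equation (6.6) gives

$$E'+E\le-\eta^2+2(2+f_2-f_1)\eta u-(6f_2-2f_1-3)u^2+.01r^2\le0 .$$

The last inequality holds because $(2+f_2-f_1)^2+2\le6f_2-2f_1-3\le13.2$, as can be checked at the four corners of the range of $(f_1,f_2)$. Therefore $E\le(.92a)^2e^{-(\xi-\xi_1)}$. Since $\eta^2\le3E/2$ and $u^2\le E/2$, the bounds on $\eta$ and $u$ persist, and $|\eta|+|\tilde g|\le1.13ae^{-(\xi-\xi_1)/2}$. Integrating the equation for $u$ from $\xi_1$ yields

$$|u|\le\frac{1.13a}{2.6}e^{-(\xi-\xi_1)/2},\qquad|\varphi''|\le1.53ae^{-(\xi-\xi_1)/2}\le1.97ae^{-\xi/4}.$$

On $[\rho/25,L]$ we have $f_1=1/v_0+O(r+\delta)$ and $f_2\ge-O(\delta)$, so

$$(v_0\eta^2+u^2)'\le O\{(r+\delta)r^2+r|g|\}.$$

This interval has length less than $4/\delta$. Gronwall's inequality, applied as long as $r\le\delta$, gives $r=O(e^{-\rho/50})$ throughout it. This proves existence and (6.3). Wherever $\eta=0$ we have $\varphi-\mu_0=u\le a$.

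Finally, (6.5) and (6.6) give

$$\vartheta'=v_0^{-1/2}+(K_1-\delta\xi)\sin\vartheta\cos\vartheta+O(\delta+e^{-\xi/2}).$$

With a constant coefficient $K$ and no error, a solution advances by $\pi$ in time $\pi(1/v_0-K^2/4)^{-1/2}$. Its increment over an interval of length $N$ is thus within $\pi$ of $N(1/v_0-K^2/4)^{1/2}$. Divide $[0,L]$ into intervals of length $N$ and freeze the coefficient on each. Letting first $\rho$ and then $N$ tend to infinity proves (6.4). □

### 6.3 CLOSING THE LOOP

**Proposition 4.** *There is $c_0>0$ such that, for all sufficiently large $\rho$, there are at least $c_0\rho$ symmetric nonconvex principal loops of class $C^2$.*

**Proof:** Extend $\varphi$ to a $C^2$ function on $[0,2L]$ by setting $\varphi''(L+t)=\varphi''(L-t)$. For $\xi\le L$ define

$$\tilde k(\xi)=\max\Big[0,\ \sup_{\xi^*\in[0,2L],\ \xi^*\ne\xi}\frac{2\{\varphi(\xi^*)-\varphi(\xi)-\eta(\xi)(\xi^*-\xi)\}}{(\xi^*-\xi)^2+\{\varphi(\xi^*)-\varphi(\xi)\}^2}\Big],$$

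and continue $\tilde k$ as a constant beyond $L$. An open disc tangent from the right at $\xi$ avoids the graph exactly when its center has first coordinate at most $\varphi+1/\tilde k$.

The quotient in this definition equals

$$\frac{\int_0^12(1-t)\varphi''(\xi_t)\,dt}{1+\{\int_0^1\eta(\xi_t)\,dt\}^2},\qquad\xi_t=(1-t)\xi+t\xi^*.\tag{6.7}$$

We have $\min(\xi_t,2L-\xi_t)\ge(1-t)\xi$ and $\int_0^12te^{-t\xi/4}dt\le(1+\xi/8)^{-1}$. Since $a\ge a_0$, inequality (6.3) implies $\tilde k\le\bar k$ on $[0,L]$ for large $\rho$.

The derivative of the right side of (6.2) with respect to $\min(k,\bar k)$ is at most $10T^4e^{-T^2/2+.35T}<1/2$ in absolute value. Its other partial derivatives are bounded. With (6.7), this gives the following bound on Lipschitz constants:

$$\operatorname{Lip}(\tilde k)\le\operatorname{Lip}(\varphi'')+O(1)\le\tfrac12\operatorname{Lip}(k)+O(1).$$

So for a large constant $\Lambda$, the map $k\mapsto\tilde k$ preserves the compact convex set

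$$\mathcal K=\{k\in C[0,4\rho]:0\le k\le1,\ \operatorname{Lip}(k)\le\Lambda\}.$$

By (6.7) and continuous dependence in (6.2), both $\tilde k$ and $\vartheta(L)$ are continuous in $(K_1,k)$.

The function $\Omega$ is strictly increasing. Choose an integer $m$ with $m\pi/\rho$ in the middle third of $[\Omega(3.3),\Omega(3.31)]$. There are at least $c_0\rho$ choices. On $[3.3,3.31]\times\mathcal K$ consider the map

$$(K_1,k)\mapsto\big(\text{the point of }[3.3,3.31]\text{ nearest to }K_1+m\pi-\vartheta(L),\ \tilde k\big).$$

Schauder's theorem gives a fixed point. By (6.4), its first coordinate is not an endpoint. Hence $\vartheta(L)=m\pi$, so $\eta(L)=0$, and $k=\tilde k\le\bar k$ on $[0,L]$.

Reflect the cap and side in both axes to form a loop. The maximum of $\varphi$ is $\varphi(0)$ by Lemma 4. Thus $k(0)=0$, and the curvatures of cap and side agree at their junction. At the tip, the radius of curvature $R+W$ has a positive limit. The loop is therefore $C^2$.

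It remains to identify the domains of attraction. The intercept $y$ decreases strictly down the right half of the loop, because $W>0$ on the caps and $y'=-(1+\eta^2+\varphi\varphi'')<0$ on the side. Along this half, the squared distance to a fixed point $(0,y_0)$ has derivative $2(y-y_0)$ with respect to $x_2$. Each point of the loop is therefore nearest to its own intercept. By symmetry, its domain of attraction ends at that intercept.

The loop lies in the convex region bounded by the two caps and the lines $x_1=\pm\varphi(0)$. So every point on the outward normal from a cap point has that cap point as its unique nearest point. Consequently, a growing exterior disc tangent to the right side cannot first meet a cap. By symmetry it cannot first meet the left half. The domain of attraction of a side point thus ends at $T=\varphi+1/k$.

Equations (6.1) and (6.2) are now exactly (2.1), so the loop is self-consistent. It is not convex, since $\varphi$ falls below $\varphi(0)$ between the caps. The loop determines $\vartheta(L)$, so different integers $m$ give different loops. □

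## 7. DISCUSSION

Principal loops of the normal distribution do not follow its contours. The convex loops of Section 3 are stretched across the first principal component axis. Those of Section 6 run along it, stay near two parallel lines, and close only about $3.3\sqrt\rho$ standard deviations from the mean. Their number therefore describes the model, and a sample of realistic size could not tell them apart.

We have not proved that every bivariate normal distribution has a principal loop. The range $3/2<\rho<\rho_0$ is open, and our argument gives no numerical value for $\rho_0$. In particular, Tarpey's example may have a nonconvex principal loop. Parts (b) and (c) of Theorem 1 assume symmetry, and we do not know whether every convex principal loop is symmetric. Neither $3/2$ nor $9/4$ is claimed to be sharp, although Proposition 2 reduces the exact range for symmetric convex loops to a question about an ordinary differential equation. The proofs use normality throughout, so other elliptical families will need further ideas.
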